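# How Much Operator Error Can a Proximal Correction Absorb? A Sharp Barrier for Randomly Oriented Log-Concave Priors, and a Way Past It

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-IMH (Chen and Biros, 2026) draws from a posterior built on a cheap approximate operator and then corrects the draw. We ask how much operator error such a correction can absorb. We study linear inverse problems with Gaussian noise, $d$ unknowns, $d_y\le\sqrt d$ observations drawn from the model, and a whitened log-concave prior in a uniformly random orientation. Let $\rho$ be the relative operator error in Frobenius norm, and let $\kappa\in[1,\infty]$ be the smoothness constant of the prior.

We prove that the Proximal-IMH proposal has expected total variation error $O(\min\{\kappa^{1/4},d^{1/2}\}\rho)$. This threshold is optimal among corrections that do not use the orientation of the prior, including nonlinear, randomized and data-dependent ones. Past it, all of them need exponentially many proposals for some prior. The lower bound assumes small noise, $2\le d_y\ll\sqrt d$ and small operator error, and it discounts scalar rescalings of the operator.

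A correction that uses the prior escapes the barrier. A Bregman projection defined by the prior's moment map has error at most $4\rho+O(d_y/\sqrt d)$, at every noise level and with no smoothness assumption.

## 1 Introduction

Consider the linear inverse problem
$$y=Ax+e,\qquad x\in\mathbb R^d,\quad y\in\mathbb R^{d_y},\quad e\sim\mathcal N(0,\sigma^2I),\tag{1}$$
with prior $p$ and posterior $\pi(x\mid y)$. When $A$ is expensive to apply, one often has a cheaper operator $\widetilde A$, such as a coarse discretization, with its own posterior $\pi_a(x\mid y)$.

Latent-IMH [CB26a] and Proximal-IMH [CB26b] apply a linear map to samples from $\pi_a$ and use the results as proposals for independence Metropolis–Hastings (IMH). For an $m$-strongly log-concave, $L$-smooth prior, [CB26b, Theorem 3.3] gives the mixing-time scaling
$$d\,(L/m)^2\,\|I-K^{-1}\|^2\log(1/\epsilon),\tag{2}$$
where $K$ is the proximal correction. Its derivation also assumes a warm start and a small Lipschitz constant for the log-weight. With the estimates given there, the latter amounts to $\|I-K^{-1}\|\lesssim m/(L\sqrt d)$. The bound is silent about box constraints, positivity constraints and other nonsmooth priors. It also leaves open whether another correction could do much better.

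Several lines of work are related. The effect of model error on posteriors is studied in [Spr20, CLBV23, SH26], and high-dimensional IMH with a given proposal in [Bro26]. Our lower bound concerns a whole class of proposals. Its closest relatives are the scaling limits of random-walk Metropolis, where Fisher information sets the step size [RGG97] and hard walls shrink it further [NRY12]. Adapting a sampler to the prior's geometry is familiar from mirror Langevin methods [HKRC18] and transformed optimization-based proposals [WBSCM17]. The geometry we use comes from moment measures [CK15, Kla14], which Fathi [Fat19] connected to Gaussian approximation.

We work with whitened, randomly oriented log-concave priors, data drawn from (1), and $d_y\le\sqrt d$. There are three contributions.

❶ We show that Proximal-IMH tolerates relative operator error of order $\max\{\kappa^{-1/4},d^{-1/2}\}$, where $\kappa\le L/m$ and $\kappa=\infty$ is allowed (Section 3.1). The exponent $1/4$ comes from a Fisher information inequality that we derive from the slicing theorem.

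❷ We prove a matching lower bound for all corrections that are blind to the prior's orientation (Section 3.2). At small noise and for $2\le d_y\ll\sqrt d$, it applies to every sufficiently close pair of operators with $A$ of full row rank. The error is measured after the best scalar rescaling.

❸ We construct a nonlinear, prior-dependent correction with error at most $4\rho+O(d_y/\sqrt d)$ for every log-concave prior (Section 3.3). It is explicit for product priors.

## 2 Background

Write $k=d_y$ and
$$\Delta=\widetilde A-A,\qquad S=AA^\top+\sigma^2I,\qquad \rho=\|S^{-1/2}\Delta\|_F .$$
Proximal-IMH with $\beta=\sigma^2$ sends $\tilde x\sim\pi_a(\cdot\mid y)$ to
$$\operatorname*{arg\,min}_x\ |Ax-\widetilde A\tilde x|^2+\sigma^2|x-\tilde x|^2=K\tilde x,\qquad K=I+A^\top S^{-1}\Delta .$$
We have $\|K-I\|_F\le\rho$. If $A$ has full row rank, both quantities tend to $\|A^+\Delta\|_F$ as $\sigma\to0$, where $A^+$ is the pseudoinverse.

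Let $\mathcal P_\infty$ be the set of log-concave densities $p=e^{-f}$ on $\mathbb R^d$, $d\ge2$, that are *isotropic*: they have mean zero and identity covariance. Let $\mathcal P_\kappa$ be the subset for which $\nabla f$ is $\kappa$-Lipschitz on $\mathbb R^d$. An $m$-strongly log-concave prior has covariance at most $I/m$. If it is also $L$-smooth, centering and whitening therefore put it in $\mathcal P_{L/m}$.

**Assumption 2.1.** The matrices $A,\widetilde A$ and the noise level $\sigma>0$ are fixed. The prior is $p_U(x)=p(Ux)$, where $p\in\mathcal P_\infty$ and $U$ is uniform on the orthogonal group. The data follow (1) with $x\sim p_U$.

The linear experiments of [CB26b] likewise use random singular vectors.

**Definition 2.2.** A *correction* is a Markov kernel $\Gamma$ that maps $(\tilde x,y)$ to a point $x$. Applied to $\tilde x\sim\pi_a(\cdot\mid y)$, it yields a proposal $g(\cdot\mid y)$ with error
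$$\mathcal E(\Gamma)=\mathbb E_{U,y}\,\mathrm{TV}\big(g(\cdot\mid y),\pi(\cdot\mid y)\big).$$
The correction is *blind* if it does not depend on $U$. It may depend on $A,\widetilde A,\sigma$ and $p$.

Approx-IMH (no correction), Latent-IMH, and Proximal-IMH with any $\beta$ are all blind.

If $\mathrm{TV}(g,\pi)=\epsilon$, the IMH chain started from $g$ stays within $\epsilon$ of $\pi$. Its stationary acceptance rate is $1-\mathrm{TV}(\pi\otimes g,g\otimes\pi)\ge1-2\epsilon$.

Below, $C$ and $c'$ denote positive universal constants that may change from line to line.

## 3 The Limits of Proximal Correction

### 3.1 Linear Correction

**Theorem 3.1 (Tolerance of Proximal-IMH).** *Under Assumption 2.1, let $p\in\mathcal P_\kappa$ with $1\le\kappa\le\infty$, and let $k\le\sqrt d$. Then*
$$\mathcal E(K)\le C\min\{\kappa^{1/4},d^{1/2}\}\,\rho .$$

The main ingredient improves the immediate bound $d\kappa$ on the Fisher information.

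**Lemma 3.2.** *If $X\sim e^{-f}\in\mathcal P_\kappa$ and $\kappa<\infty$, then $\mathbb E|\nabla f(X)|^2\le Cd\sqrt\kappa$.*

*Proof sketch.* The error is controlled by $\mathrm{TV}(X,KX)$. Averaging over $U$ reduces this to moments of $\nabla f(X)$. For the lemma, we tilt the prior in the direction $\nabla f(X)/\sqrt\kappa$. By the slicing theorem, each small covariance eigenvalue of a tilt costs a unit of relative entropy. Convexity limits the average cost to $O(d/\sqrt\kappa)$. See Appendix A.2.

To compare with (2), put $\delta=\|S^{-1/2}\Delta\|$, so that $\rho^2\le d_y\delta^2$. The quantity that must be small is $d_y\min\{\sqrt\kappa,d\}\,\delta^2$, in place of $d\kappa^2\delta^2$.

### 3.2 Mixing Time of Blind IMH Schemes

For $A$ of full row rank, define the error left after the best scalar rescaling:
$$\rho_\circ=\min_{\alpha\in\mathbb R}\|A^+(\widetilde A-\alpha A)\|_F .$$
If $\operatorname{tr}(A^+\Delta)=0$, then $\rho_\circ=\|A^+\Delta\|_F\ge\rho$.

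**Theorem 3.3 (Barrier for blind corrections).** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $1\le\kappa\le\infty$, let $A$ have full row rank, let $\rho_\circ>0$, and put*
$$\Psi=\min\{\sqrt\kappa\,\rho_\circ^2,\ \sqrt d\,\rho_\circ\}.$$
*Suppose that*
$$2\le k\le c\sqrt d,\qquad \|A^+\Delta\|_F\le c,\qquad \Psi\ge 1/c,\qquad \sigma\|A^+\|\le\frac{c\,\rho_\circ}{\sqrt{k+\Psi}} .$$
*Then there is a strongly log-concave product prior $p\in\mathcal P_\kappa$, with condition number at most $\kappa$, for which the following holds under Assumption 2.1. Generate $N\le e^{c\Psi}$ proposals by any fixed blind corrections, and return one of them by any rule. The law $\widehat\pi$ of the output given $(U,y)$ satisfies*
$$\mathbb E_{U,y}\,\mathrm{TV}(\widehat\pi,\pi)\ge1-\epsilon .$$

The selection rule may use the exact posterior, so the theorem covers the IMH chain after $N-1$ steps. The condition $\Psi\gtrsim1$ says that $\rho_\circ\gtrsim\max\{\kappa^{-1/4},d^{-1/2}\}$. Hence the threshold in Theorem 3.1 cannot be improved by any blind correction.

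*Proof sketch.* The prior is a Gaussian confined to a box with soft walls. Fitting the exact operator forces a displacement of order $\rho_\circ$ along a direction that can be computed from the corrected point alone. A blind displacement is uniformly oriented relative to the walls. An exponential form of Stein's identity shows that it leaves a detectable correlation between this direction and the gradient of the wall potential. See Appendix A.4.

### 3.3 Nonlinear Correction

Call $p\in\mathcal P_\infty$ *regular* if it is supported on a bounded open convex set $\Omega$ on which $f$ is smooth, with $f$ and all its derivatives bounded. Isotropic uniform laws on convex bodies are examples.

For regular $p$ there is a smooth convex $\varphi$, unique up to translation, such that $\nabla\varphi:\mathbb R^d\to\Omega$ is a diffeomorphism pushing $e^{-\varphi}$ forward to $p$ [CK15, Kla14]. This is the *moment map*. Let $\psi=\varphi^*$ be the Legendre transform, and let $D_\psi$ be its Bregman divergence.

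If $p$ is not regular, take $\psi$ from a regular isotropic prior within $d^{-1/2}$ of $p$ in total variation. Such a prior is obtained by Gaussian smoothing, restriction to a large ball, and whitening. For the rotated prior $p_U$, use $\psi(U\,\cdot)$.

The *mirror correction* is
$$T\tilde x=\operatorname*{arg\,min}_{x\in\Omega}\big\{D_\psi(x,\tilde x):\ Ax=AK\tilde x,\ \ \widetilde Ax=\widetilde AK\tilde x\big\}.\tag{3}$$
We set $T\tilde x=\tilde x$ if $\tilde x\notin\Omega$ or the constraints are infeasible. The moment map of a standard Gaussian is the identity, and with that choice (3) returns $K\tilde x$.

**Theorem 3.4 (Past the barrier).** *Under Assumption 2.1, for every $p\in\mathcal P_\infty$,*
$$\mathcal E(T)\le4\rho+Ck/\sqrt d .$$

Let $W$ be the span of the rows of $A$ and $\widetilde A$, and define
$$\Theta(x)=P_Wx+P_{W^\perp}\nabla\psi(x).$$
Strict monotonicity of $\nabla\psi$ makes $\Theta$ injective. The map $K$ preserves $W$ and is the identity on $W^\perp$. The optimality conditions for (3) therefore read
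$$T=\Theta^{-1}\circ K\circ\Theta$$
wherever the right side is defined. Theorem 3.4 follows from an approximate independence in these coordinates.

**Lemma 3.5.** *Let $X\sim p$ be regular, and let $W$ be any subspace of dimension $n$. Let $H$ be the compression of $(\nabla^2\psi(X))^{-1}$ to $W$, and put*
$$\mathcal D(W)=\mathbb E[\operatorname{tr}H-n-\log\det H].$$

*(a) With $\gamma_W$ the standard Gaussian on $W$,*
$$\mathrm{TV}\big(\operatorname{Law}\Theta(X),\ \gamma_W\otimes\operatorname{Law}(P_{W^\perp}\nabla\psi(X))\big)\le\sqrt{\mathcal D(W)/2}.$$

*(b) If $W$ is uniformly random, $n\le\sqrt d$ and $d\ge C$, then $\mathbb E\,\mathcal D(W)\le Cn^2/d$.*

This is a conditional version of the central limit theorem for convex sets [Kla07]. Part (a) uses an entropy comparison of the kind found in [KK17]. Part (b) uses the Hessian estimates of [CK26, KK15]. See Appendix A.3.

Given $\varphi$, $\psi$ and a basis of $W$, problem (3) is dual to a smooth convex problem in at most $2k$ variables. Where it is feasible,
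$$\det DT(\tilde x)=\det K\cdot\frac{\det D\Theta(\tilde x)}{\det D\Theta(T\tilde x)}.$$
Thus, for invertible $K$, the Metropolis–Hastings ratio can be evaluated exactly. Proposing an uncorrected sample with a small probability ensures that the proposal covers the whole posterior.

## 4 Examples

### 4.1 An exponential separation

Take $A=[I_2\ \ 0\ \ 0]$, $\widetilde A=[I_2\ \ d^{-1/4}I_2\ \ 0]$, $\sigma=d^{-1/2}$ and $\kappa=d^2$. Then $\rho\le\rho_\circ=\sqrt2\,d^{-1/4}$ and $\Psi=\sqrt2\,d^{1/4}$, so Theorem 3.3 applies for large $d$.

For its prior, every blind IMH scheme started from $\pi_a$ or from its own proposal needs $\exp(\Omega(d^{1/4}))$ steps for most $(U,y)$. A single mirror proposal has error $O(d^{-1/4})$.

Expression (2) is polynomial in $d$ here. The side conditions in its derivation therefore cannot be dropped.

### 4.2 A box prior with fixed operators

For the uniform prior on $(-\sqrt3,\sqrt3)^d$, the moment map is $\xi_i\mapsto\sqrt3\tanh(\sqrt3\,\xi_i/2)$. Up to a constant,
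$$\psi(x)=\tfrac1{\sqrt3}\sum_i\big[(\sqrt3+x_i)\log(\sqrt3+x_i)+(\sqrt3-x_i)\log(\sqrt3-x_i)\big].$$
In this case a checkable condition replaces the random rotation.

**Corollary 4.1.** *For this prior, without rotation, and for any $A,\widetilde A,\sigma$, the mirror proposal $g$ satisfies*
$$\mathbb E_y\,\mathrm{TV}(g,\pi)\le4\rho+C\Big(\log d\,\sum_{i=1}^d|P_We_i|^4\Big)^{1/2}.$$

## 5 Conclusion

For whitened, randomly oriented log-concave priors and $2\le d_y\ll\sqrt d$, Proximal-IMH has the best worst-case tolerance of any blind correction, up to constants. That tolerance is $\max\{\kappa^{-1/4},d^{-1/2}\}$. The mirror correction raises it to a constant.

**Limitations.** We treat linear operators and Gaussian noise, and we average over data from the model. All three theorems average over the orientation, and Theorem 3.4 is informative only for $d_y\ll\sqrt d$. The lower bound needs small noise and does not cover methods that learn the orientation from many samples. For a general prior, finding $\psi$ requires solving a Monge–Ampère equation, and we make no claim about that cost.

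## References

- [BM11] S. Bobkov, M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. arXiv:1006.2883.
- [Bro26] A. Brown. Convergence of independence Metropolis-Hastings algorithms in high dimensions. arXiv:2610.34531.
- [CB26a] Y. Chen, G. Biros. Latent-IMH: Efficient Bayesian inference for inverse problems with approximate operators. arXiv:2601.20888.
- [CB26b] Y. Chen, G. Biros. Proximal-IMH: Proximal posterior proposals for independent Metropolis–Hastings with approximate operators. arXiv:2602.21426.
- [CK15] D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.*, 2015.
- [CK26] Yuansi Chen, B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.
- [CLBV23] N. Cvetković, H. C. Lie, H. Bansal, K. Veroy. Choosing observation operators to mitigate model error in Bayesian inverse problems. arXiv:2301.04863.
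- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [Fat19] M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.
- [HKRC18] Y.-P. Hsieh, A. Kavis, P. Rolland, V. Cevher. Mirrored Langevin dynamics. *NeurIPS*, 2018.
- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- [KK15] B. Klartag, A. Kolesnikov. Eigenvalue distribution of optimal transportation. arXiv:1402.2636.
- [KK17] A. Kolesnikov, E. Kosov. Moment measures and stability for Gaussian inequalities. *Theory Stoch. Process.*, 2017.
- [KL25] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.
- [Kla07] B. Klartag. A central limit theorem for convex sets. *Invent. Math.*, 2007.
- [Kla14] B. Klartag. Logarithmically-concave moment measures I. arXiv:1309.2767.
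- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- [NRY12] P. Neal, G. Roberts, W. K. Yuen. Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. *Ann. Appl. Probab.*, 2012.
- [RGG97] G. Roberts, A. Gelman, W. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.*, 1997.
- [SH26] F. Schneider, T. Helin. Optimal approximation error approach in Bayesian inverse problems. arXiv:2610.38434.
- [Spr20] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. arXiv:1906.07120.
- [WBSCM17] Z. Wang, J. Bardsley, A. Solonen, T. Cui, Y. Marzouk. Bayesian inverse problems with $\ell_1$ priors: a randomize-then-optimize approach. *SIAM J. Sci. Comput.*, 2017.
- [WW26] S. Wang, X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources. arXiv:2611.05534.

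## A Proofs of Main Results

### A.1 Preliminaries

For random variables, TV denotes the distance between their laws.

**From posteriors to priors.** Fix an isotropic prior, let $X$ be drawn from it, and let $T$ be a deterministic map. Put
$$\mathsf P=\operatorname{Law}(X,AX+e),\qquad \mathsf P_T=\operatorname{Law}(TX,\widetilde AX+e).$$
Their conditional laws given $y$ are $\pi$ and $g=T_\#\pi_a$. Replacing the $y$-marginal of $\mathsf P_T$ by that of $\mathsf P$ changes $\mathsf P_T$ by at most $\mathrm{TV}(\mathsf P,\mathsf P_T)$. Hence
$$\mathbb E_y\,\mathrm{TV}(g,\pi)\le2\,\mathrm{TV}(\mathsf P,\mathsf P_T).\tag{4}$$

**Lemma A.1.** *Let $\Theta$ be an injective Borel map, defined on a set containing $X$ almost surely, with $P_W\Theta(x)=P_Wx$. Suppose $T=\Theta^{-1}K\Theta$ wherever this is defined. Then, with $V=\Theta(X)$,*
$$\mathrm{TV}(\mathsf P,\mathsf P_T)\le\mathrm{TV}(V,KV)+\rho/2.$$

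*Proof.* We have $AV=AX$, $\widetilde AV=\widetilde AX$ and $AK-\widetilde A=-\sigma^2S^{-1}\Delta$. Consider the pairs
$$(V,AV+e),\qquad(KV,AKV+e),\qquad(KV,\widetilde AV+e).$$
The first two are within $\mathrm{TV}(V,KV)$. Shifting $e$ by $h$ costs at most $|h|/(2\sigma)$, so the last two are within $\frac\sigma2\mathbb E|S^{-1}\Delta X|\le\rho/2$.

For a Borel set $B$, let $B'=\{(\Theta x,y):(x,y)\in B\}$. Then $\mathsf P(B)$ is the probability that the first pair lies in $B'$. Also, $\mathsf P_T(B)$ is at least the probability that the third pair does. Take the supremum of $\mathsf P(B)-\mathsf P_T(B)$. ∎

**A linear flow.** All our upper bounds are trivial for $\rho>1/2$, so assume $\rho\le1/2$. The power series for $M=\log K$ gives $\|M\|_F\le2\rho$ and $\operatorname{rank}M\le k$.

Let $X\sim e^{-f}\in\mathcal P_\kappa$ with $\kappa<\infty$. The density of $e^{sM}X$ is $p(e^{-sM}x)e^{-s\operatorname{tr}M}$. The $L^1$ norm of its $s$-derivative does not depend on $s$, and integration over $s\in[0,1]$ gives
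$$\mathrm{TV}(X,KX)\le\tfrac12\,\mathbb E|\nabla f(X)\cdot MX-\operatorname{tr}M|.\tag{5}$$
For a standard Gaussian $G$, Cauchy–Schwarz then yields
$$\mathrm{TV}(G,KG)\le\sqrt2\,\rho.\tag{6}$$

**Rotational averages.** For any matrix $B$ and a uniformly random orthonormal pair $\theta_1,\theta_2$,
$$\mathbb E(\theta_1^\top B\theta_1)^2\le\frac{(\operatorname{tr}B)^2+2\|B\|_F^2}{d(d+2)},\qquad \mathbb E(\theta_2^\top B\theta_1)^2\le\frac{\|B\|_F^2}{d(d-1)}.\tag{7}$$
The two variables are uncorrelated, by the symmetry $\theta_2\mapsto-\theta_2$.

### A.2 Proofs of Lemma 3.2 and Theorem 3.1

First let $\kappa<\infty$. We use the identity $\mathbb E[\nabla f\cdot F]=\mathbb E\operatorname{div}F$, valid for locally Lipschitz fields $F$ that, together with their derivatives, grow at most polynomially. In particular, $\mathbb E\nabla f=0$ and $\mathbb E[\nabla f\cdot X]=d$.

We start with a standard level-set argument (compare [WW26, Appendix A]). Taking expectations in $f(z)\ge f(X)+\nabla f(X)\cdot(z-X)$, and using Jensen's inequality, gives
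$$f(0)\le\mathbb Ef(X)\le\min f+d.\tag{8}$$
The compact convex set $\mathcal C=\{f\le\min f+10d\}$ therefore has probability at least $0.9$. By convexity,
$$\nabla f(x)\cdot z\le\nabla f(x)\cdot x+10d\qquad(z\in\mathcal C).\tag{9}$$

An isotropic log-concave law on $\mathbb R$ has density at most $1$ and gives $[0,\infty)$ mass at least $1/e$ [LV07, Lemmas 5.4–5.5]. So each halfspace $\{\theta\cdot x\ge1/4\}$, $|\theta|=1$, has mass at least $1/e-1/4>0.1$. By separation, $\mathcal C$ contains the centered ball of radius $1/4$.

*Proof of Lemma 3.2.* We use the slicing theorem in the following form: every isotropic log-concave density on $\mathbb R^j$ is at most $C_0^{\,j}$, for a universal $C_0$ ([KL25]; see [BM11] for this formulation).

Let $p_z$ be the probability density proportional to $e^{z\cdot x}p(x)\mathbf 1_{\mathcal C}(x)$. Its mean $\mu(z)$ lies in $\mathcal C$, and its covariance $\Sigma(z)=D\mu(z)$ is bounded. Jensen's inequality gives
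$$\mathrm{KL}(p_z\|p_0)\le z\cdot(\mu(z)-\mu(0)).$$

Fix $\epsilon_0>0$ with $-\frac12\log(2\pi e\epsilon_0)-\log(2C_0)\ge1$. Let $\nu(z)$ count the eigenvalues of $\Sigma(z)$ below $\epsilon_0$.

If $j=\nu(z)\ge1$, project onto the corresponding eigenspace. The marginal of $p_z$ has entropy at most $\frac j2\log(2\pi e\epsilon_0)$. Since $p_0\le2p$, the marginal of $p_0$ has density at most $(2C_0)^j$. The relative entropy of these marginals is thus at least $j$. By data processing,
$$\nu(z)\le z\cdot(\mu(z)-\mu(0)).\tag{10}$$
This also holds when $\nu(z)=0$.

Put $Z=\nabla f(X)/\sqrt\kappa$ and $a=\mathbb E[\nabla f(X)\cdot\mu(Z)]$. From (9), (10) and integration by parts, respectively,
$$a\le11d,\qquad \mathbb E\,\nu(Z)\le a/\sqrt\kappa,\qquad \mathbb E\operatorname{tr}\big(\Sigma(Z)\nabla^2f(X)\big)=a\sqrt\kappa .$$
Since $0\preceq\nabla^2f\preceq\kappa I$, computing the trace in an eigenbasis of $\Sigma(Z)$ gives
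$$\operatorname{tr}\nabla^2f\le\epsilon_0^{-1}\operatorname{tr}(\Sigma(Z)\nabla^2f)+\kappa\,\nu(Z).$$
Therefore $\mathbb E|\nabla f|^2=\mathbb E\operatorname{tr}\nabla^2f\le11(1+\epsilon_0^{-1})\,d\sqrt\kappa$. ∎

*Proof of Theorem 3.1.* By (4) and Lemma A.1 with $\Theta=\mathrm{id}$, it suffices to bound $\mathbb E_U\mathrm{TV}(X,UKU^\top X)$ for $X\sim p$.

Write $M=M^\circ+(\operatorname{tr}M/d)I$. We have $|\operatorname{tr}M|\le2\sqrt k\,\rho$. For fixed vectors $v,x$, (7) gives
$$\mathbb E_U(v\cdot UM^\circ U^\top x)^2\le2\|M\|_F^2\,|v|^2|x|^2/d^2.$$
Substituting into (5),
$$\mathbb E_U\mathrm{TV}(X,UKU^\top X)\le\frac\rho d\Big(\sqrt2\,\mathbb E\big[|\nabla f||X|\big]+\sqrt k\,\mathbb E|\nabla f\cdot X-d|\Big).\tag{11}$$

*First term.* Lemma 3.2 and Cauchy–Schwarz give $\mathbb E[|\nabla f||X|]\le Cd\kappa^{1/4}$. Also, (9) implies $|\nabla f(x)|\le4(\nabla f(x)\cdot x+10d)$, and $\mathbb E[(\nabla f\cdot X)|X|]=(d+1)\mathbb E|X|$. Hence $\mathbb E[|\nabla f||X|]\le48d^{3/2}$ as well.

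*Second term.* By (8), $\nabla f(x)\cdot x\ge f(x)-f(0)\ge-d$. The centered variable $\nabla f\cdot X-d$ therefore has $L^1$ norm at most $4d$. Integration by parts also gives
$$\mathbb E(\nabla f\cdot X-d)^2=d+\mathbb E[X^\top\nabla^2f\,X]\le2\kappa d.$$
The geometric mean of the two $L^1$ bounds is at most $3d^{3/4}\kappa^{1/4}$. Since $\sqrt k\le d^{1/4}$, the second term in (11) is at most $4d\min\{\kappa^{1/4},d^{1/2}\}$.

This settles $\kappa<\infty$. For $\kappa=\infty$, apply the bound $C\sqrt d\,\rho$ on (11) to $(X+sG)/\sqrt{1+s^2}$, with $G$ an independent standard Gaussian. Its law lies in some $\mathcal P_{\kappa'}$ with $\kappa'<\infty$ and converges to $p$ in total variation as $s\to0$. ∎

### A.3 Proofs of Lemma 3.5, Theorem 3.4 and Corollary 4.1

For regular $p$, let $\xi=\nabla\psi(X)\sim e^{-\varphi}$. Let $\tau=\nabla^2\varphi(\xi)=(\nabla^2\psi(X))^{-1}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We use three known results.

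- **(F1)** $\nabla\varphi$ and $\nabla^2\varphi$ are bounded, and $\mathbb E\tau=I$ [Kla14, Theorem 1.1; CK26, Section 2].
- **(F2)** $\mathbb E\operatorname{tr}\tau^2\le2d$ [CK26, Theorem 1.5].
- **(F3)** For $\Lambda=(\log\lambda_1,\dots,\log\lambda_d)$ and locally Lipschitz $F$ with $F(\Lambda)$ integrable, $\operatorname{Var}F(\Lambda)\le4\,\mathbb E|\nabla F(\Lambda)|^2$. Lipschitz functions of $\Lambda$ are integrable [KK15, Theorem 1.2 and Corollary 1.3]. This applies because $\nabla\varphi$ is a smooth Brenier map between log-concave measures.

*Proof of Lemma 3.5(a).* Write $\xi=s+t$ with $s\in W$ and $t\in W^\perp$, and condition on $t$. The density of $s$ is proportional to $e^{-\varphi(s+t)}$. The map $s\mapsto u=P_WX=\nabla_s\varphi(s+t)$ is injective, with derivative $H$. The differential entropies therefore satisfy
$$h(u)=h(s)+\mathbb E\log\det H.$$

The Fisher information of $s$ is $J=\mathbb E|u|^2=\mathbb E\operatorname{tr}H$. The Euclidean logarithmic Sobolev inequality gives $h(s)\ge\frac n2\log(2\pi e)-\frac12(J-n)$. Thus, still conditionally on $t$,
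$$\mathrm{KL}(\operatorname{Law}u\,\|\,\gamma_W)=\tfrac J2+\tfrac n2\log2\pi-h(u)\le\mathbb E[\operatorname{tr}H-n-\log\det H].$$
Average over $t$ and apply Pinsker's inequality. ∎

*Proof of Lemma 3.5(b).* For $x>0$,
$$x-1-\log x\le(x-1)^2\big(\tfrac12+\log_+\tfrac1x\big).$$
For $x\ge1$ this is Taylor's inequality, and for $x<1$ it follows by comparing power series in $1-x$. Consequently, for every $Q\ge1$,
$$\operatorname{tr}H-n-\log\det H\le(1+\log Q)\|H-I\|_F^2+\operatorname{tr}\log_+\big((QH)^{-1}\big).\tag{12}$$

*The quadratic term.* By (F1) and (F2), $\mathbb E\|\tau-I\|_F^2\le d$. Applying (F3) to $F=\sum_ie^{\Lambda_i}$ gives $\operatorname{Var}(\operatorname{tr}\tau)\le8d$. Then (7), with $B=\tau-I$, yields
$$\mathbb E\|H-I\|_F^2\le Cn^2/d.$$

*Small eigenvalues of $\tau$.* With probability at least $1/2-128/d\ge1/3$, both $\operatorname{tr}\tau\ge3d/4$ and $\operatorname{tr}\tau^2\le4d$ hold. On this event the eigenvalues above $1/4$ sum to at least $d/2$. By Cauchy–Schwarz there are at least $d/16$ of them.

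Put $j=\lfloor d/32\rfloor$ and $Y=\frac1j\sum_{i=j+1}^{2j}\log\lambda_i$, so that $Y\le\log\lambda_j$. We have shown that $\mathbb P(Y\ge-\log4)\ge1/3$, and (F3) gives $\operatorname{Var}Y\le4/j$. Hence $\mathbb EY\ge-\log4-\sqrt{12/j}\ge-2$. Since $(x-1)_+\le x^2/4$,
$$\mathbb E(-3-\log\lambda_j)_+\le\mathbb E(\mathbb EY-Y-1)_+\le1/j.\tag{13}$$

*Small eigenvalues of $H$.* Given $\tau$, work in its eigenbasis and realize $W$ as the row space of an $n\times d$ standard Gaussian matrix $G$. Let $G_j$ consist of its first $j$ columns. Then
$$\lambda_{\min}(H)\ge\lambda_j\,s_{\min}(G_j)^2/\|G\|^2 .$$
We use the standard Gaussian matrix bounds [HMT11, Section 10]
$$\mathbb P\Big(s_{\min}(G_j)\le\frac{j-n+1}{e\sqrt j}\,t\Big)\le t^{\,j-n+1},\qquad \mathbb P\big(\|G\|\ge\sqrt d+\sqrt n+t\big)\le e^{-t^2/2}.$$
Integrating them shows that $\log_+(c'\sqrt d/s_{\min}(G_j))$ and $\log_+(\|G\|/(3\sqrt d))$ have expectations at most $C/d$.

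Together with (13), this gives $\mathbb E\log_+(1/(Q\lambda_{\min}(H)))\le C/d$ for a universal $Q$. The last term of (12) thus has expectation at most $Cn/d$. ∎

*Proof of Theorem 3.4.* Let $p$ be regular and fix the orientation. The map $K$ acts only on the first factor of the product measure in Lemma 3.5(a). By (6), it moves that measure by at most $\sqrt2\rho$. Hence
$$\mathrm{TV}(V,KV)\le\sqrt{2\mathcal D(W)}+\sqrt2\,\rho.$$
Lemma A.1 and (4) give
$$\mathbb E_y\,\mathrm{TV}(g,\pi)\le2\,\mathrm{TV}(\mathsf P,\mathsf P_T)\le4\rho+3\sqrt{\mathcal D(W)}.\tag{14}$$

Rotating the prior is equivalent to rotating $W$, and $n\le2k$. Lemma 3.5(b) therefore proves the theorem, which is trivial if $n>\sqrt d$ or $d$ is bounded.

For general $p$, note that $\mathsf P$ and $\mathsf P_T$ are images of the prior under fixed Markov kernels. Replacing $p$ by its regular approximation changes each of them by at most $d^{-1/2}$. ∎

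Keeping only the $W$-component in Lemma 3.5, and approximating in the same way, gives for every $p\in\mathcal P_\infty$
$$\mathbb E_U\,\mathrm{TV}\big((P_W)_\#p_U,\ \gamma_W\big)\le Ck/\sqrt d.\tag{15}$$

*Proof of Corollary 4.1.* Put $b_i=P_We_i$. Then $H=\sum_i\tau_ib_ib_i^\top$, where the $\tau_i=(3-X_i^2)/2$ are independent with mean $1$ and variance $1/5$. Thus $\mathbb E\|H-I\|_F^2=\frac15\sum_i|b_i|^4$.

Use (12) with $Q=d$. The function $F(x)=\log_+(1/(dx))$ is convex, and $\sum_ib_ib_i^\top=I_W$. Jensen's inequality along each eigenvector of $H$ gives $\operatorname{tr}F(H)\le\sum_i|b_i|^2F(\tau_i)$.

Since $\mathbb P(\tau_i\le t)\le t$, the expectation of this sum is at most $n/d\le\sum_i|b_i|^4$. So $\mathcal D(W)\le C\log d\sum_i|b_i|^4$, and (14) finishes the proof. ∎

### A.4 Proof of Theorem 3.3

**The prior.** For $0<\ell\le1$, let $p$ be the $d$-fold product of the density proportional to
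$$\exp\Big(-\frac{t^2}{2b^2}-\frac{(|t|-b)_+^2}{2b^2\ell^2}\Big).$$
The scale $b$ is chosen to give variance one. At $b=1$ the variance lies in $[1/4,1]$, so $b\in[1,2]$. The potential is strongly convex. Its condition number and its smoothness constant are both at most $1+\ell^{-2}$.

Define the monotone map $\phi(z)_i=\operatorname{sign}(z_i)(|z_i|-b)_+/\ell$ and the set
$$\mathcal G=\big\{z:\ \#\{i:|z_i|>b\}\ge\ell d/32+2,\quad|\phi(z)|^2\le5\ell d\big\}.$$
For $Z\sim p$, direct integration gives $\mathbb P(|Z_i|>b)\ge\ell/16$, $\mathbb E\phi(Z)_i^2\le4\ell$ and $\mathbb E\phi(Z)_i^4\le C\ell$. The Chebyshev and Chernoff inequalities yield
$$\mathbb P\big(Z\notin\mathcal G\text{ or }|Z|^2>2d\big)\le\frac C{\ell d},\qquad\mathbb P(|Z|^2<d/2)\le e^{-c'd}.\tag{16}$$

The next lemma handles blind displacements of every size. It rests on the classical Gaussian change of variables along a monotone map.

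**Lemma A.2.** *Let $c_1=10^{-6}$. Fix $\tilde z\ne0$, $a\in\mathbb R$ and $R>0$. Let $\theta$ be uniform on the unit sphere of $\tilde z^\perp$, and put $z=a\tilde z+R\theta$. Then*
$$\mathbb P\big(z\in\mathcal G,\ \phi(z)\cdot\theta\le c_1R\big)\le2\exp\big(-c_1\min\{R^2/\ell,\ \ell d\}\big).$$

*Proof.* Write a standard Gaussian vector on $\tilde z^\perp$ in polar form as $t\theta$. For $\lambda>0$, define
$$F(t\theta)=t\theta+\lambda P_{\tilde z^\perp}\phi(a\tilde z+R\theta),\qquad t>0.$$
This map is locally Lipschitz and injective. Indeed, if $F(t_1\theta_1)=F(t_2\theta_2)$, taking the inner product with $\theta_1-\theta_2$ gives
$$(t_1+t_2)(1-\theta_1\cdot\theta_2)+\tfrac\lambda R\big(\phi(z_1)-\phi(z_2)\big)\cdot(z_1-z_2)=0.$$
Both terms are nonnegative. So $\theta_1=\theta_2$, and then $t_1=t_2$.

The image of $F$ has Gaussian measure at most one. By the area formula,
$$\mathbb E\Big[\exp\big(-\lambda t\,\phi(z)\cdot\theta-\tfrac{\lambda^2}2|\phi(z)|^2\big)\,|\det DF|\Big]\le1.\tag{17}$$

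Let $P'$ project onto $\{\tilde z,\theta\}^\perp$. Almost everywhere,
$$\det DF=\det\big(I+\tfrac{\lambda R}tP'D\phi(z)P'\big).$$
On $\mathcal G$, the matrix $\ell D\phi(z)$ is a coordinate projection whose range meets that of $P'$ in dimension at least $\ell d/32$. Hence $\det DF\ge(1+\lambda R/(t\ell))^{\ell d/32}$ there.

Let $\mathcal B$ be the event in the statement, and put $s=R/(\ell\sqrt d)$. The event $t\le2\sqrt d$ is independent of $\theta$ and has probability at least $1/2$. Restricting (17) to both events gives
$$\mathbb P(\mathcal B)\le2\exp\Big(\ell d\Big[2c_1\lambda s+\tfrac52\lambda^2-\tfrac1{32}\log\big(1+\tfrac{\lambda s}2\big)\Big]\Big).$$
Take $\lambda=10^{-3}\min\{s,1/s\}$. Then $\lambda^2\le10^{-3}\lambda s$ and $\log(1+\lambda s/2)\ge\lambda s/4$. The bracket is at most $-0.005\,\lambda s\le-c_1\min\{s^2,1\}$. ∎

**A direction determined by the corrected point.** Let $\Pi=A^+A$ and $D=A^+\Delta$, so that $D=\Pi D$. Let $v(x)$ be the component of $Dx$ orthogonal to $\Pi x$, and put $r(x)=|v(x)|$. When $r(x)>0$, define
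$$w(x)=(\Pi+D)^\top v(x)/r(x).$$
We have $\|D\|\le1$, $\Pi+D=A^+\widetilde A$ and $v(x)\perp A^+Ax$. Therefore, for every $\tilde x$,
$$|w(x)|\le2,\qquad w(x)\cdot x=r(x),\qquad|w(x)\cdot\tilde x|\le|A^+(\widetilde A\tilde x-Ax)|.\tag{18}$$

We claim that for a standard Gaussian $G$ and $0<\eta<1$,
$$\mathbb P\big(r(G)<\eta\rho_\circ\big)\le C\eta^{1/4}.\tag{19}$$
The function $r$ is unchanged if $D$ is replaced by $D_\circ=D-(\operatorname{tr}D/k)\Pi$. This matrix has trace zero and Frobenius norm $\rho_\circ$. The nonnegative quartic polynomial
$$\mathcal Q(G)=r(G)^2|\Pi G|^2=|D_\circ G|^2|\Pi G|^2-(G^\top D_\circ G)^2$$
has mean
$$(k-1)\rho_\circ^2+2\|D_\circ\Pi\|_F^2-\operatorname{tr}\big((D_\circ\Pi)^2\big)\ge k\rho_\circ^2/2.$$
The Carbery–Wright inequality [CW01] states that $\mathbb P(|\mathcal Q|\le t\,\mathbb E|\mathcal Q|)\le Ct^{1/4}$ for nonzero polynomials of degree at most four in Gaussian variables. If $r(G)<\eta\rho_\circ$, then either $|\Pi G|^2>k/\eta$ or $\mathcal Q\le\eta k\rho_\circ^2$. Markov's inequality and Carbery–Wright now give (19).

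**Parameters.** We will choose $\eta$ small in terms of $\epsilon$, and then $c$ small in terms of both. Set
$$r_0=\eta\rho_\circ,\qquad\ell=\max\{2\kappa^{-1/2},\ r_0/\sqrt d\},\qquad\Psi_0=r_0^2/\ell .$$
Then $\eta^2\Psi/2\le\Psi_0\le\min\{\Psi,\ell d\}$ and $\ell\le1/\Psi_0$. For small $c$ we have $\sqrt{10\ell}\le c_1/16$ and $1+\ell^{-2}\le\kappa$, so the prior is admissible.

The assumption on $\sigma$ and Gaussian concentration give
$$\mathbb P(|A^+e|>r_0/8)\le e^{-\Psi/2}.\tag{20}$$

We also use the spherical cap bound. Let $z\in\mathcal G$ be fixed, and let $\zeta$ be uniform on a centered sphere of radius at most $2$ in a subspace of dimension at least $d/2$. Then
$$\mathbb P\big(|\phi(z)\cdot\zeta|>c_1r_0/16\big)\le2\exp\Big(-\frac{(c_1r_0/16)^2}{80\,\ell}\Big)=2e^{-c'\Psi_0}.\tag{21}$$

**The test.** Let $\mathcal T$ be the set of triples $(U,y,x)$ satisfying all of the following:

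1. $Ux\in\mathcal G$ and $d/2\le|x|^2\le2d$;
2. $r(x)\ge r_0$;
3. $|A^+(y-Ax)|\le r_0/8$;
4. $\phi(Ux)\cdot Uw(x)\le c_1r(x)/8$.

**Step 1: exact posterior samples pass.** For an exact posterior sample, the joint law is $x\sim p_U$, $y=Ax+e$. Condition 1 is controlled by (16). Condition 2 is controlled by (15) and (19), since $r$ depends only on $P_Wx$. Condition 3 is controlled by (20).

Given $x$ and $z=Ux$, the matrix $U$ is uniform among orthogonal matrices sending $x$ to $z$. By (18),
$$Uw(x)=r(x)\,z/|z|^2+\zeta,$$
where $\zeta$ is uniform on a sphere of radius at most $2$ in $z^\perp$.

Under conditions 1 and 2, the first term contributes at most $\sqrt{10\ell}\,r(x)\le c_1r(x)/16$ to the left side of condition 4. The second is controlled by (21). Thus
$$\mathbb E_{U,y}\,\pi(\mathcal T_{U,y}\mid y)\ge1-C\big(\eta^{1/4}+k/\sqrt d+1/\Psi_0\big),\tag{22}$$
where $\mathcal T_{U,y}=\{x:(U,y,x)\in\mathcal T\}$.

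**Step 2: blind proposals fail.** For this step, draw the data from the approximate model:
$$\tilde x\sim p_U,\qquad y=\widetilde A\tilde x+e,\qquad x\sim\Gamma(\cdot\mid\tilde x,y).$$
Given $(U,y)$, the point $x$ has the proposal law $g$. By (16) and (20), outside an event of probability $Ce^{-c'\Psi_0}$ we have $|\tilde x|^2\ge d/2$ and $|A^+e|\le r_0/8$.

Condition on $(\tilde x,y,x)$ and $\tilde z=U\tilde x$. Because $\Gamma$ is blind, $U$ remains uniform among orthogonal matrices sending $\tilde x$ to $\tilde z$.

We may assume $|x|^2\le2d$ and conditions 2 and 3, since otherwise the test has already failed. With $w=w(x)$, (18) gives $|w\cdot\tilde x|\le r_0/4$.

Write $x=a\tilde x+R\theta_0$, where $R\ge0$ and $\theta_0\perp\tilde x$ is a unit vector. Put $\alpha=w\cdot\theta_0$. Since $|a|\le2$,
$$\alpha R=r(x)-a\,w\cdot\tilde x\ge r(x)/2 .$$
In particular, $\alpha>0$ and $R\ge r_0/4$.

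Now $\theta=U\theta_0$ is uniform on the unit sphere of $\tilde z^\perp$, and
$$z=Ux=a\tilde z+R\theta,\qquad Uw=\alpha\theta+\frac{w\cdot\tilde x}{|\tilde z|^2}\,\tilde z+\zeta .$$
Given $\theta$, the vector $\zeta$ is uniform on a sphere of radius at most $2$ in $\{\tilde z,\theta\}^\perp$.

Apply Lemma A.2 and (21). Outside an event of probability $Ce^{-c'\Psi_0}$, either $z\notin\mathcal G$ or
$$\phi(z)\cdot Uw\ \ge\ c_1\alpha R-\frac{r_0}4\sqrt{10\ell}-\frac{c_1r_0}{16}\ >\ \frac{c_1r(x)}8 .$$
The test fails in both cases. Under approximate-model data, therefore,
$$\mathbb E\,g(\mathcal T_{U,y}\mid y)\le Ce^{-c'\Psi_0}.\tag{23}$$

**Step 3: returning to the exact model.** For a Gaussian prior, Lemma A.1 and (6) show that the two data laws are within $2\rho$ of each other. For any prior, both data laws depend only on its $W$-marginal. By (15), for $X\sim p_U$,
$$\mathbb E_U\,\mathrm{TV}(AX+e,\ \widetilde AX+e)\le2\rho+Ck/\sqrt d\le Cc,\tag{24}$$
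where we used $\rho\le\|A^+\Delta\|_F\le c$.

Let $g_1,\dots,g_N$ be the proposal laws. Since the output is one of the proposals,
$$\widehat\pi(\mathcal T_{U,y})\le\min\Big\{1,\ \sum_{i=1}^Ng_i(\mathcal T_{U,y}\mid y)\Big\}.$$
By (23) and (24), the expectation of the right side under exact-model data is at most $Cc+CNe^{-c'\Psi_0}$. Combine this with (22), $\Psi_0\ge\eta^2\Psi/2$ and $\Psi\ge1/c$:
$$\mathbb E_{U,y}\,\mathrm{TV}(\widehat\pi,\pi)\ge1-C\Big(\eta^{1/4}+c+\frac c{\eta^2}+e^{(c-c'\eta^2/2)\Psi}\Big).$$
Choosing first $\eta$ and then $c$ sufficiently small makes the right side at least $1-\epsilon$. ∎
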